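\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Local Updates Stabilize Decentralized Gradient Descent:\\
The Critical Step Size on Bipartite and Nearly Bipartite Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized gradient descent (DGD) can diverge once its step size exceeds $\delta/L$, where $L$ is the smoothness constant and $\delta$ is the distance from the smallest eigenvalue of the weight matrix to $-1$. On a bipartite network, no step size is stable. We ask whether local gradient updates, normally introduced to save communication, lift this restriction. For strongly convex, smooth objectives with condition number $\kappa$, we determine the worst-case critical step size up to absolute constants. In units of $1/L$, it is $\sqrt\delta$ with two updates per round (unless $\kappa$ is small), and the smaller of $1$ and $\max\{(T\delta)^{1/3},T\sqrt\delta,T/\sqrt\kappa,T^3/\kappa\}$ with $T\ge3$ updates. On a bipartite network, two updates suffice for quadratics but not in general. Three updates restore an error proportional to the step size, order $\kappa^{1/3}$ updates are necessary and sufficient for step sizes of order $1/L$, and convergence to a fixed point takes $\lceil\kappa\rceil+1$ updates. The stability proofs cover regimes in which the iteration is not a contraction, and they are matched by explicit divergent examples in three dimensions.
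\end{abstract}

\section{Introduction}

In decentralized gradient descent (DGD), each of $N$ agents averages the iterates of its neighbors and subtracts a local gradient that was evaluated \emph{before} the averaging. This order lets computation overlap with communication. It also ties the step size $\eta$ to the network: stability requires $\eta L\le 1+\lambda_N$, where $\lambda_N$ is the smallest eigenvalue of the weight matrix. The requirement is severe on bipartite networks, where $\lambda_N=-1$. It is also severe for weights tuned for fast averaging, since these balance $\lambda_N$ against the second-largest eigenvalue \cite{XB}.

Larsson and Michelusi \cite{LM} analyze DGD with $T$ gradient updates per communication round. They impose $\eta\le(1+\lambda_N)/(L+\mu)$ for every $T$, and they illustrate the breakdown on bipartite topologies with an example that has $T=1$. This suggests a question: \emph{do local updates cure the breakdown, and how many does it take?}

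There is a reason to expect a cure. Along an eigenvector with eigenvalue $-1$, averaging flips the sign of the iterate. The last gradient of a round is computed before the flip and applied after it, so it acts as an ascent step. A round thus consists of $T-1$ descent steps and one ascent step. At constant curvature $a$, the amplitude is multiplied by $(1+\eta a)(1-\eta a)^{T-1}$, which is below one as soon as $T\ge2$. This calculation predicts the right answer for quadratics and the wrong answer in general. We give the general answer.

\subsection{Literature on Step Sizes and Local Updates}

DGD is analyzed in \cite{NO,YLY}. For $T=1$, the dependence of the step size on $\lambda_N$ is well understood \cite{YLY,Choi,LM}, and the threshold $(1+\lambda_N)/L$ is exact in the worst case \cite{LM}. It can be avoided by changing the weights or the algorithm, for example by using diffusion \cite{TS} or NIDS \cite{NIDS}. Recent refinements concern the stationary behavior of stochastic DGD \cite{VMD} and the effect of eigenvalues near $-1$ on gradient tracking \cite{ACS}.

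Decentralized methods with local updates are studied in, among others, \cite{Kol,LYWZ,BBW,WW}, and with overlapped communication in \cite{ZP}. The usual assumption is that averaging contracts the disagreement, which for a fixed matrix excludes $\lambda_N=-1$. The closest work is \cite{LM}, from which we take the iteration and the mean Hessian theorem. To our knowledge, the stable range of this iteration has not been determined for any $T\ge2$.

Two of our techniques have precedents in centralized optimization. A method can be stable on all quadratics and fail on a piecewise quadratic function, as is known for the heavy-ball method \cite{LRP,GTD}. Our Lyapunov argument compares gradients at consecutive rounds, in the spirit of the off-by-one constraints of \cite{LRP}.

\subsection{Specific Technical Contributions}

The main result is the critical step size for every $T$, up to absolute constants. Its ingredients and consequences are:
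\begin{enumerate}
\item Stability and error bounds for arbitrary symmetric weights, including $\lambda_N=-1$ when $T\ge3$. The exponent of $1+\lambda_N$ in the step size condition improves from $1$ to $1/2$ with two updates, and to $1/3$ with three.
\item Divergent examples with a common minimizer, which show that these conditions are sharp in $\lambda_N$, $T$ and $\kappa$ simultaneously. No fixed number of updates improves the exponent $1/3$.
\item A dependence on the dimension. For a scalar parameter, three updates allow $\eta$ of order $1/L$ on every network. In three dimensions, they do not.
\item The threshold for convergence to a fixed point, which shows that no contraction argument can yield our stability results.
\end{enumerate}

The limitations are: (1) the constants are not optimized, and the one in the divergent example for $T\ge3$ is large; (2) sharpness is proved in dimension at least three, for a class of networks that contains all bipartite ones and their lazy versions, and not for each individual network; and (3) gradients and communication are noise-free.

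\subsection{Roadmap}

Section~\ref{sec:tools} collects facts about gradient steps. Section~\ref{sec:model} defines the algorithm and states the main result. Section~\ref{sec:stab} proves stability, and Section~\ref{sec:tight} proves tightness. Section~\ref{sec:disc} treats quadratics and fixed points, and Section~\ref{sec:concl} concludes.

\subsection{Notation and Conventions}

Norms are Euclidean, $(\cdot)_+=\max(0,\cdot)$, and $(\cdot)^\dagger$ is the pseudoinverse. The letters $c$ and $C$, and the symbols $O(\cdot)$ and $\asymp$, involve only positive absolute constants. The local objectives are $\mu$-strongly convex and $L$-smooth, and we write
\[
\kappa=L/\mu,\qquad h=\eta L,\qquad \nu=\eta\mu,\qquad S=T-1,\qquad \rho=\min\{1,\nu T\}.
\]
Throughout, $0<h\le1$. In proofs we absorb $\eta$ into the objectives unless stated otherwise. The step size is then $1$, and the objectives are $\nu$-strongly convex and $h$-smooth.

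\section{Mathematical Tools}\label{sec:tools}

\subsection{The Mean Hessian Theorem}

Let $f$ be $\nu$-strongly convex and $h$-smooth. The mean Hessian theorem \cite{LM} states that for any $x,y$ there is a symmetric matrix $A$ with $\nu I\preceq A\preceq hI$ and $\nabla f(y)-\nabla f(x)=A(y-x)$. We use three consequences. First, $x\mapsto x-\nabla f(x)$ is a contraction with factor $1-\nu$. Second,
\begin{equation}\label{eq:coco}
\norm{\nabla f(y)-\nabla f(x)}^2\le h\ip{\nabla f(y)-\nabla f(x)}{y-x}.
\end{equation}
Third, if $x_{i+1}=x_i-g_i$ with $g_i=\nabla f(x_i)$, then $g_{i+1}=(I-A)g_i$ for such a matrix $A$, so
\begin{equation}\label{eq:grad}
\norm{g_{i+1}}\le\norm{g_i},\qquad \norm{g_{i+1}-g_i}\le h\norm{g_i}.
\end{equation}

\subsection{What the Local Updates Dissipate}

\noindent\textbf{Dissipation Lemma:} Let $f$ be as above, with minimum $f(0)=0$. Let $T\ge3$, let $x_{i+1}=x_i-g_i$, and put $\ell=\norm{x_0}^2-\norm{x_S}^2$. Then
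\begin{equation}\label{eq:diss}
\rho\norm{x_0}^2\le2\ell,\qquad
\norm{x_0-x_S}^2\le hT\ell,\qquad
\norm{g_{S-2}}^2\le\frac{21h}{T(1+hT)}\,\ell .
\end{equation}\done

\subsubsection*{Proof of the Dissipation Lemma}
The first bound follows from $\norm{x_S}^2\le(1-\nu)^{2S}\norm{x_0}^2\le e^{-\nu T}\norm{x_0}^2$. Next, by \eqref{eq:coco},
\[
\ell=\sum_{i<S}\big(2\ip{g_i}{x_i}-\norm{g_i}^2\big)\ge\sum_{i<S}\ip{g_i}{x_i}\ge\frac1h\sum_{i<S}\norm{g_i}^2 .
\]
The Cauchy-Schwarz inequality gives the second bound. With $G=\norm{g_{S-2}}$, the same display and \eqref{eq:grad} give $\ell\ge(S-1)G^2/h\ge TG^2/(3h)$.

Step $j$ decreases $f$ by at least $\norm{g_j}^2/2$. By convexity, therefore, $\ip{g_i}{x_i}\ge f(x_i)\ge(S-1-i)G^2/2$. Summing over $i<S$ gives $\ell\ge S(S-1)G^2/4\ge T^2G^2/18$. Hence $21\ell\ge(T/h+T^2)G^2$.\done

\section{DGD with Local Updates}\label{sec:model}

\subsection{Network Topology}

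The weight matrix $W$ is symmetric, its rows sum to one, and its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\cdots\ge\lambda_N\ge-1$. Put
\[
\delta=\min\{1,\,1+\lambda_N\}.
\]
We call $W$ \emph{alternating} if $\lambda_N\le0$ and $\lambda_N$ has an eigenvector $\sigma$ with entries $\pm1$. For example, let $W_0$ be any non-negative weight matrix on a connected bipartite graph without loops. Then $(\delta/2)I+(1-\delta/2)W_0$ is alternating for every $\delta\in[0,1]$, with $\sigma$ indicating the two sides.

\subsection{The Algorithm and its Critical Step Size}

Agent $n$ has the objective $f_n:\R^d\to\R$. We stack the iterates of all agents into one vector $x$, on which $W$ acts blockwise, and put $f(x)=\sum_nf_n(x_n)$. The vector $x_*$ consists of $N$ copies of the minimizer of $\sum_nf_n$, so the blocks of $\nabla f(x_*)$ sum to zero. Following \cite{LM}, round $t$ is
\begin{equation}\label{eq:dgd}
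\begin{aligned}
x_{t,0}&=x_t,\qquad x_{t,i+1}=x_{t,i}-\eta\nabla f(x_{t,i}),\quad 0\le i<S,\\
x_{t+1}&=Wx_{t,S}-\eta\nabla f(x_{t,S}).
\end{aligned}
\end{equation}

Fix $W,d,T,\mu$ and $L$. Call $\eta$ \emph{safe} if the iterates are bounded for all objectives and all initial points. The \emph{critical step size} $h_*$ is the largest number in $[0,1]$ such that every $\eta\in(0,h_*/L)$ is safe. Define
\[
H=\max\Big\{(T\delta)^{1/3},\ T\sqrt\delta,\ \frac{T}{\sqrt\kappa},\ \frac{T^3}{\kappa}\Big\}.
\]

\noindent\textbf{Critical Step Size Theorem:} If $W$ is alternating and $d\ge3$, then
\[
h_*\asymp\begin{cases}
\delta, & T=1,\\
\sqrt\delta, & T=2\text{ and }\kappa\ge215,\\
\min\{1,H\}, & T\ge3.
\end{cases}
\]
The lower bounds on $h_*$ hold for every $W$, $d$ and $\kappa$. If $d=1$ and $T\ge3$, then $h_*\ge c$ for every $W$ and $\kappa$.\done

The case $T=1$, where $h_*=\delta$, is known \cite{LM}. Sections~\ref{sec:stab} and~\ref{sec:tight} prove the rest. The quantity $H$ enters through
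\begin{equation}\label{eq:Psi}
\Psi=\frac{T(1+hT)(\delta+\nu T)}{h^3}
=\frac{T\delta}{h^3}+\frac{T^2\delta}{h^2}+\frac{T^2}{\kappa h^2}+\frac{T^3}{\kappa h}.
\end{equation}
Each of the four terms is a power, between $1$ and $3$, of an entry of $H$ divided by $h$. Consequently,
\begin{equation}\label{eq:PsiH}
\Psi\ge H/h\ \text{ if }h\le H,\qquad \Psi\le4H/h\ \text{ if }h\ge H.
\end{equation}

\subsection{Reduction to a Common Minimizer}\label{sec:red}

Data heterogeneity can be treated as a bounded disturbance. Its size is measured by
\[
r=\frac{\eta T\norm{\nabla f(x_*)}}{1-\lambda_2}.
\]
Take $\eta=1$, write $g_*=\nabla f(x_*)$, and define
\[
\tilde f(z)=f(x_*+z)-f(x_*)-\ip{g_*}{z},\qquad
s_i=-(I-W)^\dagger(SW+I)g_*-ig_* .
\]
The function $\tilde f$ is a sum over agents, and every summand has minimum $0$ at the origin. Since the blocks of $g_*$ sum to zero, $Ws_S-g_*=s_0$. Also $\norm{s_0}\le r$, and $\norm{s_i}\le3r$ for $i\le S$.

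The shifted iterates $z_{t,i}=x_{t,i}-x_*-s_i$ satisfy
\[
z_{t,i+1}=z_{t,i}-\nabla\tilde f(z_{t,i}+s_i),\qquad
z_{t+1,0}=Wz_{t,S}-\nabla\tilde f(z_{t,S}+s_S).
\]
Deleting $s_i$ from a gradient changes that step by at most $3hr$. The first $S$ steps contract by $1-\nu$, and the last step is $2$-Lipschitz. The total change over a round is therefore at most $3hr(1+2\min\{S,1/\nu\})\le9\kappa\rho r$. If $\tilde\varphi$ denotes one round of \eqref{eq:dgd} for $\tilde f$, then $z_t=z_{t,0}$ obeys
\begin{equation}\label{eq:red}
z_{t+1}=\tilde\varphi(z_t)+\epsilon_t,\qquad\norm{\epsilon_t}\le\varepsilon:=9\kappa\rho r,\qquad\norm{x_t-x_*-z_t}\le r .
\end{equation}
In the proofs of the next section we study \eqref{eq:red}, writing $x$ and $f$ for $z$ and $\tilde f$.

\section{Stability and Error Bounds}\label{sec:stab}

\subsection{Two Updates}

\noindent\textbf{Two-Update Theorem:} If $T=2$ and $h\le\sqrt\delta/16$, then
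\[
\norm{x_t-x_*}\le\delta^{-1/4}\big(1-\nu\sqrt\delta/2\big)^t\norm{x_0-x_*}+C\delta^{-3/4}\kappa r .
\]\done

\subsubsection*{Proof of the Two-Update Theorem}
Let $\theta=\sqrt\delta$, $P=I+W$, $K=I-W$ and $Q=(P+\theta K)^{-1}$. These matrices commute, and
\[
I/2\preceq Q\preceq I/(2\theta),\qquad QP=I-\theta QK,\qquad\theta QK\preceq I,\qquad P\succeq\theta^2I .
\]
Consider an undisturbed round $y=x-g_0$, $x^+=Wy-g_1$, where $g_0=\nabla f(x)$ and $g_1=\nabla f(y)$. Put $p=g_0+g_1$ and $q=g_0-g_1$. Then $x^++x=Py+q$ and $x^+-x=-Ky-p$. With $\norm{x}_Q^2=\ip{x}{Qx}$ and $\D=\ip{y}{KQPy}\ge0$, this gives
\[
\norm{x^+}_Q^2-\norm{x}_Q^2=-\D-\ip{p}{y}+\ip{\theta p-q}{QKy}-\ip{p}{Qq}.
\]

Let $a=\ip{g_0}{x}$. By \eqref{eq:coco} and \eqref{eq:grad}, $\norm{g_0}^2\le ha$, $\norm p\le2\norm{g_0}$ and $\norm q\le h\norm{g_0}$. The matrix inequalities above give $\norm{QKy}^2\le\D/\theta^3$. Therefore
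\begin{align*}
\ip{p}{y}&\ge\ip{g_0}{y}\ge(1-h)a\ge\tfrac{15}{16}a,\\
|\ip{\theta p-q}{QKy}|&\le3\sqrt{h/\theta}\,\sqrt{a\D}\le\D+\tfrac{9}{64}a,\\
|\ip{p}{Qq}|&\le h^2a/\theta\le\tfrac1{16}a .
\end{align*}
Since $a\ge\nu\norm x^2\ge2\nu\theta\norm x_Q^2$, it follows that
\[
\norm{x^+}_Q^2\le\norm x_Q^2-a/2\le(1-\nu\theta)\norm x_Q^2 .
\]
With the disturbance, $\norm{x_{t+1}}_Q\le(1-\nu\theta/2)\norm{x_t}_Q+\varepsilon/\sqrt{2\theta}$. Summing the geometric series, and using \eqref{eq:red} with $\rho\le2\nu$, proves the claim.\done

\subsection{Three or More Updates}

\noindent\textbf{Three-Update Theorem:} There are absolute constants $c,C>0$ with the following property. Let $T\ge3$ and $h\le c$, and suppose that $h\le cH$ or $d=1$. Then
\begin{equation}\label{eq:main}
\norm{x_t-x_*}\le Ce^{-\rho t/80}\norm{x_0-x_*}+C\,\frac{\eta T\kappa}{1-\lambda_2}\norm{\nabla f(x_*)} .
\end{equation}\done

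The right-hand side does not involve $\lambda_N$. Its second term scales like the fixed-point error in \cite{LM}, and it vanishes when the agents have a common minimizer.

\subsubsection{Setting Up the Proof}
We use the Lyapunov function
\[
V_t=\norm{x_t}^2+\norm{x_{t+1}}^2+2\norm{x_{t+1}-x_t}^2 .
\]
The ascent step can increase the first two terms. We will show that the third term pays for this increase, up to an error caused by the change of the gradient over the last two local steps.

Fix $t$, and write $x,x',x''$ for $x_t,x_{t+1},x_{t+2}$. Let $x_i$ and $g_i$ denote the local iterates and gradients of round $t$, and put $y=x_S$ and $k=g_S$. Primes denote the same quantities in round $t+1$. Thus $x'=Wy-k+\epsilon_t$ and $x''=Wy'-k'+\epsilon_{t+1}$. Define
\[
\D=\norm x^2-\norm{Wy}^2+\norm{x'}^2-\norm{Wy'}^2,\qquad
G=\norm{g_{S-2}}+\norm{g'_{S-2}},\qquad b=Wy-y' .
\]
The quantity $\D$ is the sum of the dissipations $\ell$ and $\ell'$ of the two rounds and of the non-negative terms $\ip{y}{(I-W^2)y}$ and $\ip{y'}{(I-W^2)y'}$. Also $b=x'-y'+k-\epsilon_t$. Hence, by \eqref{eq:diss} and \eqref{eq:grad},
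\begin{equation}\label{eq:sizes}
G^2\le\frac{42h\D}{T(1+hT)},\qquad
\norm b\le\sqrt{hT\D}+G+\varepsilon,\qquad
\norm{(I-W^2)y}^2\le\D .
\end{equation}
Let $\Rem=\sqrt h\,\D+\varepsilon\sqrt{V_t}+\varepsilon^2$. Since $\D\le V_t$, \eqref{eq:sizes} implies
\begin{equation}\label{eq:small}
G^2+G\norm b+G\norm{(I-W^2)y}=O(\Rem).
\end{equation}
Note that $\norm k+\norm{k'}\le G$. Finally, put
\[
v=y'-y,\qquad m=\ip{k'-k}{v}\ge0,\qquad a=\ip{k}{y}+\ip{k'}{y'}\ge0 .
\]

\subsubsection{The Distance to the Minimizer}
Expanding $\norm{x'}^2$ and $\norm{x''}^2$ gives
\[
\norm{x''}^2-\norm x^2=-\D-2\ip{k}{Wy}-2\ip{k'}{Wy'}+O(\Rem).
\]
Substitute $Wy=y'+b$ and $Wy'=y-(I-W^2)y-Wb$. By \eqref{eq:small}, the two inner products add up to $\ip{k}{y'}+\ip{k'}{y}+O(\Rem)=a-m+O(\Rem)$. So
\begin{equation}\label{eq:dist}
\norm{x''}^2-\norm x^2=-\D+2m-2a+O(\Rem).
\end{equation}

\subsubsection{The Difference Between Consecutive Rounds}
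We have $v=-(I-W)y-b$, and therefore $Wv=-v-(I-W^2)y-(I+W)b$. Since $x''-x'=Wv-(k'-k)+\epsilon_{t+1}-\epsilon_t$,
\begin{equation}\label{eq:ascent}
\norm{x''-x'}^2\le\norm v^2-2\ip{k'-k}{Wv}+O(\Rem)=\norm v^2+2m+O(\Rem).
\end{equation}
The term $2m$ is the effect of the ascent step.

Now let $\xi_i=x_i'-x_i$, $\gamma_i=g_i'-g_i$ and $m_i=\ip{\gamma_i}{\xi_i}\ge0$. By \eqref{eq:coco}, $\norm{\xi_{i+1}}^2\le\norm{\xi_i}^2-(2-h)m_i$. Taking $c\le1/4$ and keeping only the last two local steps,
\begin{equation}\label{eq:descent}
\norm v^2\le\norm{x'-x}^2-\tfrac74(m_{S-2}+m_{S-1}).
\end{equation}
For $i\in\{S-2,S-1\}$ we have $\norm{\gamma_i}\le G$ and $\norm{\xi_i-v}\le2G$. Thus
\[
m_i=m+\ip{\gamma_i-\gamma_S}{v}+\ip{\gamma_i}{\xi_i-v}\ge m-E-2G^2,
\qquad E:=\max_{i=S-2,\,S-1}|\ip{\gamma_i-\gamma_S}{v}| .
\]
With \eqref{eq:ascent} and \eqref{eq:descent}, this yields $\norm{x''-x'}^2-\norm{x'-x}^2\le-\frac32m+\frac72E+O(\Rem)$. Adding twice this inequality to \eqref{eq:dist},
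\begin{equation}\label{eq:V}
V_{t+1}-V_t\le-\D-m-2a+7E+O(\Rem).
\end{equation}

\subsubsection{Bounding $E$}
Suppose first that $h\le cH$. By \eqref{eq:grad}, $\norm{\gamma_i-\gamma_S}\le2hG$ for the two relevant $i$, so
\[
E\le2hG\norm{(I-W)y}+O(\Rem).
\]
Every eigenvalue of $W$ satisfies $\delta(1-\lambda)^2\le2(1-\lambda^2)$. Moreover, $\rho\norm{(I-W)y}^2\le4\rho\norm x^2\le8\ell$ by \eqref{eq:diss}. Together, these give $(\delta+\rho)\norm{(I-W)y}^2\le8\D$. By \eqref{eq:sizes},
\[
E\le C\left(\frac{h^3}{T(1+hT)(\delta+\rho)}\right)^{1/2}\D+O(\Rem).
\]
If $\rho=\nu T$, the fraction equals $1/\Psi$, which is at most $c$ by \eqref{eq:PsiH}. If $\rho=1$, it is at most $h^3\le c$. In both cases, $7E\le\D/4+O(\Rem)$ when $c$ is small.

Suppose instead that $d=1$, and let $n$ index the agents. Each local step multiplies the derivative of agent $n$ by a number in $[1-h,1]$. Hence $|g_{i,n}-k_n|\le4h|k_n|$ for $i\ge S-2$, and
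\[
E\le4h\sum_n(|k_n|+|k_n'|)\,|y_n'-y_n| .
\]
The derivative $k_n$ is an increasing function of $y_n$ that vanishes at $0$. If $y_ny_n'\le0$, the $n$th summand equals $(k_n'-k_n)(y_n'-y_n)$. Otherwise, it is at most $2(k_ny_n+k_n'y_n')$. Therefore $E\le4h(m+2a)$, and $7E\le m+2a$ when $c\le1/28$.

\subsubsection{Completing the Proof}
In either case, for small enough $c$, \eqref{eq:V} becomes
\[
V_{t+1}\le V_t-\D/2+C(\varepsilon\sqrt{V_t}+\varepsilon^2).
\]
By \eqref{eq:diss}, $\D\ge\frac\rho2(\norm x^2+\norm{x'}^2)\ge\rho V_t/10$. Young's inequality then gives $V_{t+1}\le(1-\rho/40)V_t+C\varepsilon^2/\rho$. Since $V_0\le C(\norm{x_0}^2+\varepsilon^2)$, we obtain $\norm{x_t}\le Ce^{-\rho t/80}\norm{x_0}+C\varepsilon/\rho$. By \eqref{eq:red}, this proves \eqref{eq:main}.\done

\section{Tightness of the Step Size Conditions}\label{sec:tight}

\noindent\textbf{Instability Theorem:} Let $W$ be alternating and $d\ge3$. In each of the following cases, there are $\mu$-strongly convex, $L$-smooth objectives with a common minimizer, and an initial point, for which $\norm{x_t}$ grows geometrically.
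\begin{enumerate}
\item[(i)] $T=2$, $\kappa\ge215$, and $C\sqrt\delta\le h\le c$, for suitable absolute constants $c$ and $C$.
\item[(ii)] $T\ge3$ and $2\cdot10^6H\le h\le1$.\done
\end{enumerate}

Together with Section~\ref{sec:stab}, this proves the Critical Step Size Theorem. When the interval in (i) or (ii) is empty, the required upper bound follows from $h_*\le1$.

\subsection{Reduction to a Single Agent}

It suffices to take $d=3$, since further coordinates can be given the objective $\mu\norm\cdot^2/2$ and started at zero. Let $R_n=\diag(1,\sigma_n,\sigma_n)$ and $f_n(z)=F(R_nz)$. If agent $n$ starts at $R_nz_0$, then it holds $R_nz_t$ at time $t$. Here $z_{t+1}=\varphi(z_t)$, and $\varphi$ is the round \eqref{eq:dgd} with $f$ replaced by $F$ and $W$ replaced by
\[
\Omega=\diag(1,\,-1+\delta,\,-1+\delta).
\]
Write $z=(w,u,v)$. Our functions $F$ are minimized at $0$, even in $u$, and positively homogeneous of degree two. Then $\varphi$ is positively homogeneous and commutes with $U=\diag(1,-1,1)$. It therefore suffices to find $z\ne0$ and a number $\Lambda>1$ with
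\begin{equation}\label{eq:eig}
\varphi(z)=\Lambda Uz .
\end{equation}

\subsection{Two Updates}

In this subsection we keep the step size explicit. Let
\[
F(z)=\tfrac1{10}\norm z^2+2(w+v)^2+\tfrac12(u-4w-v)_+^2+\tfrac12(-u-4w-v)_+^2 .
\]
This function is $\frac15$-strongly convex. It is also $43$-smooth: the second term contributes at most $8$ to the Hessian, and the two hinges together at most $34$. For $\kappa\ge215$, a multiple of $F$ thus belongs to the prescribed class, and we may take $L=43$.

Near $z^\circ=(20/101,1,0)$, the first hinge is active and the second is not. There,
\[
\nabla F(z)=Az,\qquad A=\begin{bmatrix}101/5&-4&8\\-4&6/5&-1\\8&-1&26/5\end{bmatrix}.
\]
For $z$ near $z^\circ$ and small $\eta$, therefore, $\varphi(z)=\Omega z-\eta(\Omega+I)g+\eta^2Ag$, where $g=Az$. Set $u=1$, $\delta=\vartheta\eta^2$ and $\Lambda=1+\xi\eta^2$. After division by powers of $\eta$, the three components of \eqref{eq:eig} read
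\begin{align*}
\big(2+\eta^2(\xi-\vartheta)\big)v&=\eta^2\big((Ag)_v-\eta\vartheta g_v\big),\\
2g_w&=\eta\big((Ag)_w-\xi w\big),\\
\xi+\vartheta&=\eta\vartheta g_u-(Ag)_u .
\end{align*}
At $z^\circ$, we have $g=(0,\,206/505,\,59/101)$ and $(Ag)_u=-239/2525$. So at $\eta=\vartheta=0$, the system is solved by $z=z^\circ$ and $\xi=239/2525>0$. Its Jacobian with respect to $(v,w,\xi)$ is then triangular, with diagonal $(2,\,202/5,\,1)$. By the implicit function theorem, there is a solution near $z^\circ$ with $\xi>0$ for all small $\eta$ and $\vartheta$. This proves (i).\done

In particular, on every bipartite network, this one choice of objectives makes DGD with two updates diverge for \emph{all} sufficiently small step sizes.

\subsection{Three or More Updates}

The example makes the term $E$ in \eqref{eq:V} large. The agents slide down a shallow valley, and they cross a hinge exactly in their last local step. Only the ascent step feels the hinge.

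\subsubsection{The Objective}
Take $\eta=1$ and $F=\frac\nu2\norm z^2+(1-\nu)F_0$, where
\[
F_0(z)=\frac a2(\beta w+v)^2+\frac b2(su-\theta w-v)_+^2+\frac b2(-su-\theta w-v)_+^2 .
\]
By homogeneity, $\varphi=(1-\nu)^T\varphi_0$. Here $\varphi_0$ is the round for the function $F_0$ and the matrix $\diag(1,-\omega,-\omega)$, with $\omega=(1-\delta+\nu)/(1-\nu)$. Fix
\[
a=\frac{h}{8(1+hT)},\qquad b_0=\frac h{120},\qquad\beta=\frac{b_0}T,\qquad
\Xi=ab_0\beta=\frac{h^3}{115200\,T(1+hT)} .
\]
By \eqref{eq:PsiH}, $\Psi\le2\cdot10^{-6}$. Hence $\delta+\nu T\le\Xi/4$, and consequently $|\omega-1|\le\Xi/2$. We will solve $\varphi_0(z)=\Lambda_0Uz$ with $\Lambda_0=1+\Xi$. This suffices, because $(1-\nu)^T\Lambda_0\ge(1-\Xi/4)(1+\Xi)>1$.

\subsubsection{Choosing the Remaining Parameters}
Let $\alpha=a(1+\beta^2)$, so that $\alpha T\le2aT\le1/4$. For a number $\zeta>0$, put
\[
\gamma_i=a\zeta(1-\alpha)^i,\qquad\Gamma_i=\sum_{j<i}\gamma_j,\qquad\phi=b_0\gamma_{S-1},\qquad v_0=\zeta-\beta .
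\]
Choose $\zeta$ to satisfy
\begin{equation}\label{eq:v}
(\Lambda_0+\omega)v_0=\omega\Gamma_S-\gamma_S+\phi .
\end{equation}
The right-hand side equals $\chi\zeta$, where $\chi$ does not depend on $\zeta$ and $|\chi|\le2aT\le1/4$. So \eqref{eq:v} has a solution $\zeta\in[\frac45\beta,\frac43\beta]$. For $i\le S$, it follows that $\frac35a\beta\le\gamma_i\le\frac43a\beta$. In turn,
\[
\tfrac35\Xi\le\phi\le\tfrac43\Xi,\qquad\beta\Gamma_T\le\tfrac43\Xi,\qquad\Gamma_T\le\beta/6,\qquad|v_0|\le\beta/3 .
\]
Now define, in this order,
\begin{equation}\label{eq:par}
\begin{gathered}
\theta=\frac{\Xi+\beta\Gamma_T}{\phi},\qquad
X=\theta+v_0-(1+\theta\beta)\Gamma_{S-1},\\
s=\sqrt{\frac{(\Lambda_0-\omega)X}{\phi}},\qquad u_0=\frac Xs,\qquad b=\frac{b_0}{1+\theta\beta}.
\end{gathered}
\end{equation}
Since $\beta\le1/360$ and $\Xi/2\le\Lambda_0-\omega\le3\Xi/2$, we have $\frac34\le\theta\le4$, $\frac12\le X\le5$ and $0<s^2\le13$. The convex function $F_0$ is therefore smooth with constant at most
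\[
2a+2b(1+s^2+\theta^2)\le h/4+h/2 .
\]
Because $\nu\le h/4$, the function $F$ is $\nu$-strongly convex and $h$-smooth, as required.

\subsubsection{Verifying the Orbit}
Start from $z=(1,u_0,v_0)$. While both hinges are inactive, the gradient of $F_0$ at the $i$th local iterate is $\gamma_i(\beta,0,1)$, and that iterate is
\[
(1-\beta\Gamma_i,\ u_0,\ v_0-\Gamma_i).
\]
At this point, the argument of the first hinge equals $(1+\theta\beta)(\Gamma_i-\Gamma_{S-1})$. It is non-positive for $i<S$, and it equals $(1+\theta\beta)\gamma_{S-1}<1$ for $i=S$. The argument of the second hinge is smaller by $2X\ge1$, so it is always negative.

The formula for the iterates thus holds for all $i\le S$, and the last gradient is $\gamma_S(\beta,0,1)+\phi(-\theta,s,-1)$. Hence
\[
\varphi_0(z)=\big(1-\beta\Gamma_T+\theta\phi,\ \ -\omega u_0-s\phi,\ \ -\omega(v_0-\Gamma_S)-\gamma_S+\phi\big).
\]
By \eqref{eq:par} and \eqref{eq:v}, this equals $\Lambda_0(1,-u_0,v_0)$, which proves (ii).\done

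\section{Additional Discussion and Insights}\label{sec:disc}

\subsection{Quadratic Objectives}

None of the restrictions for $T\ge2$ is visible on quadratics. If $\eta f$ has constant Hessian $A$, a round is an affine map with linear part $(W-A)B$, where $B=(I-A)^S\succeq0$. This matrix has the same eigenvalues as $B^{1/2}(W-A)B^{1/2}$, and
\[
-(I+A)B\preceq B^{1/2}(W-A)B^{1/2}\preceq(I-A)B .
\]
For $T\ge2$, the spectral radius is therefore at most $(1-\nu^2)(1-\nu)^{T-2}<1$. So the iteration converges on every network, for all $h\le1$.

\subsection{Convergence to a Fixed Point}

The bound \eqref{eq:main} confines the iterates to a small ball, but it does not say that they converge. They need not.

\medskip\noindent\textbf{Fixed Point Theorem for Local Updates:} Let $T\ge2$, $h<1$ and $q=(1-\delta+h)(1-\nu)^{S}$. If $q<1$, a round of \eqref{eq:dgd} is a contraction. If $q>1$ and $W$ is alternating, there are scalar objectives and an initial point for which the iterates do not converge.\done

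\subsubsection*{Proof}
The first claim is the argument of \cite{LM}, except that the last step is allowed to expand. By the mean Hessian theorem, that step has Lipschitz constant at most $\max\{1-\nu,1-\delta+h\}$, and the other steps contribute the factor $(1-\nu)^S$.

For the second claim, note that $q>1$ forces $\nu<h$. Choose $\nu'\in(\nu,h)$ with $(1-\delta+h)(1-\nu')^S>1$. Let $f_n(z)=F(\sigma_nz)$, and start agent $n$ at $\sigma_nz$. A round then reduces to the scalar map $\varphi(z)=-(1-\delta)y-F'(y)$, where $y$ results from $S$ gradient steps on $F$. This map is continuous and strictly decreasing, so it has exactly one fixed point.

First take $F'(z)=1+\nu'z$. The fixed point is not the minimizer $-1/\nu'$ of $F$, so its local iterates $z_0,\ldots,z_S$ are distinct. Now modify $F'$ in a small neighborhood of $z_S$, keeping the value $F'(z_S)$, so that $F''(z_S)=h$ and $\nu\le F''\le h$. This is possible because $\nu<\nu'<h$. The fixed point is unchanged, but now $|\varphi'(z_0)|=(1-\delta+h)(1-\nu')^S>1$. An orbit can converge to a repelling fixed point only by landing on it. Since $\varphi$ is injective, no orbit other than the fixed point converges.\done

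\subsection{Summary for Bipartite Topologies}

Let $\delta=0$. Then $q<1$ whenever $S\ge\kappa$, while $q>1$ for small $h$ whenever $S<\kappa$. For $T\ge3$, the Critical Step Size Theorem reduces to
\[
h_*\asymp\min\big\{1,\ \max\{T/\sqrt\kappa,\ T^3/\kappa\}\big\}.
\]
Table~\ref{tab:bip} collects the resulting thresholds. For $3\le T<\kappa+1$ and small $\eta$, the iteration is accurate to $O(\eta)$ although, for some objectives, it is not a contraction in any norm.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|}
\hline
\textbf{Guarantee} & \textbf{Smallest sufficient $T$}\\
\hline
Convergence for all quadratic objectives & $2$\\
Error $O(\eta)$ for all objectives and small $\eta$ ($\kappa\ge215$) & $3$\\
Critical step size of order $1/L$ & $\asymp\kappa^{1/3}$\\
Convergence to a fixed point for all objectives and small $\eta$ & $\lceil\kappa\rceil+1$\\
\hline
\end{tabular}
\vspace{2mm}
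\caption{Number of gradient updates per round needed on a bipartite network, for $d\ge3$.}
\label{tab:bip}
\end{table}

\section{Concluding Remarks}\label{sec:concl}

Local updates do cure the bipartite breakdown of DGD, but the number required depends on what is asked of the algorithm. For a general weight matrix, the second and third updates each improve the exponent of $\delta$ in the step size condition. Later updates improve only the factor in front. In the worst case, the restriction disappears up to a constant precisely when $T$ reaches the order of $\min\{\kappa^{1/3},\delta^{-1/2}\}$. Making the weights lazy, as recommended in \cite{LM}, remains the simplest remedy when the weights can be chosen. Our results describe what happens when they are kept as they are.

We have not determined the critical step size in dimension two, or for scalar parameters with $T=2$. We also leave open whether the upper bounds on $h_*$ hold for every individual weight matrix, and what the sharp constants are.

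\end{document}
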